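# The Iteration Complexity of Non-Convex Adversarial Training over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for decentralized adversarial training with smooth non-convex losses require order $\eta^{-4}$ iterations to reach an $\eta$-stationary point of the robust risk, even with exact attacks and noise-free gradients. This work determines how far that number can be reduced. The answer depends on the dimension $d\ge3$ of the attacked features, and not on the number of model parameters or samples. If all agents evaluate their gradients at a common model, the optimal number of iterations is $\Theta(\eta^{-4+4/(d+2)})$ for every network size. If they may hold different models, every network needs $\Omega(\eta^{-4+6/(d+3)})$ iterations, and polynomially many agents attain this bound. Disagreement among the local models is therefore worth a polynomial factor.

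**Index Terms:** adversarial training, decentralized learning, non-convex optimization, lower bounds.

## I. Introduction

Adversarial training fits a model to the worst bounded perturbation of each sample [2]. Cao, Rizk, Vlaski and Sayed [1] extended it to agents linked by a graph. For smooth non-convex losses and exact attacks, their Theorem 4 bounds the average squared gradient of the Moreau envelope of the risk by $O(1/(\mu N))+O(\mu)$, after $N$ iterations with step size $\mu$. Reaching gradient norm $\eta$ then takes $O(\eta^{-4})$ iterations, and larger batches do not change this order. Their experiments also favor decentralized over centralized training in the non-convex case. It is natural to ask how much the guarantee can be improved, and whether holding different models can be an advantage.

The analysis in [1] treats the risk as a weakly convex function with bounded gradients, following [3]. For that class, the order $\eta^{-4}$ is optimal [4], even with polynomially many parallel queries [5]. The affine Lipschitz property in Lemma 1 of [1] does not narrow the class, since it only bounds the size of gradient jumps. At the other extreme, $O(\eta^{-2})$ queries suffice for a fixed number of smooth pieces [6]. An adversarial risk lies between these cases. It has a continuum of pieces for every sample, but the pieces are indexed by a $d$-dimensional perturbation.

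Our methods build on several earlier ideas. Small entropy of a convex hull [7] is known to accelerate greedy approximation [8], and low-dimensional gradient structure is used by the cutting-plane method of [9]. Cuts through the mean of a log-concave law appear in [10]. Our second algorithm combines randomized smoothing [11], reweighting of parallel samples [12], [13], and acceleration by ball and segment searches [14], [15]. The hard instances adapt the hidden chains of [16], [17]. Chains of non-smooth stages also underlie [4], [5]. The additional difficulty here is to fit all stages into a bounded attack set of fixed dimension while keeping the loss smooth.

This work makes three contributions.

(1) We show that the gradients of an adversarial risk lie close to an ellipsoid whose size is controlled by $d$. Averaging over data and heterogeneous agents does not enlarge it.

(2) For strategies with a common model, we prove matching upper and lower bounds with exponent $4-4/(d+2)$. The same exponent is optimal for all strategies on any fixed network.

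(3) We prove that no network can go below the exponent $4-6/(d+3)$, and that large networks attain it. Neither pair of bounds has a logarithmic gap.

## II. Foundations and Approach

### A. Problem formulation

Consider $K$ agents on a strongly connected graph of diameter $D$, with positive weights $\pi_k$ that sum to one. They seek a stationary point of

$$J(w)=\sum_{k=1}^K\pi_kJ_k(w),\qquad J_k(w)=\mathbb E\max_{\|\delta\|_{p_k}\le\epsilon_k}Q_k(w;x_k+\delta,y_k).\tag{1}$$

Here $1\le p_k\le\infty$ and $\epsilon_k\le\epsilon$. The features lie in $\mathbb R^d$ with $d\ge3$. The model lies in $\mathbb R^M$, where $M$ is arbitrary and may far exceed $d$, as it does for neural networks.

**Assumption 1 (Smooth losses).** The gradients $\nabla_wQ_k$ and $\nabla_xQ_k$ are $L$-Lipschitz in $w$ and in $x$. □

**Assumption 2 (Bounded gradients and initial gap).** The risks are finite, and $\mathbb E\|\nabla_wQ_k(w;x_k+\delta,y_k)\|\le G$ for every $w$ and every admissible, possibly data-dependent, $\delta$. Moreover, $J(0)-\inf J\le\Delta$, where $G^2\ge L\Delta$. □

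Sampling noise alone can force order $\eta^{-4}$ samples [18], so we study the large-batch limit. A query by agent $k$ at $w$ returns $J_k(w)$ and

$$g_k(w)=\mathbb E\,\nabla_wQ_k\big(w;x_k+\delta_k^\star(w),y_k\big),$$

where $\delta_k^\star$ is a measurable choice of exact maximizer, fixed as part of the problem. With $g=\sum_k\pi_kg_k$, Assumption 1 gives

$$J(w')\ge J(w)+\langle g(w),w'-w\rangle-\tfrac L2\|w'-w\|^2.\tag{2}$$

Fix $\gamma\in[1/(3L),1/(2L)]$, which covers the choice in [1] when $L\ge1$. The Moreau envelope is $J_\gamma(w)=\min_z\{J(z)+\|z-w\|^2/(2\gamma)\}$. If $\hat w$ attains this minimum, then $\nabla J_\gamma(w)=(w-\hat w)/\gamma\in\partial J(\hat w)$ [3]. We call $w$ *$\eta$-stationary* if $\|\nabla J_\gamma(w)\|\le\eta$.

In one *iteration*, each agent makes at most one query. Queries and the output may depend on random choices and on all earlier answers in the network. Their norms must be bounded by some number $\Lambda$, which can be arbitrarily large but does not depend on $M$. We distinguish two types of strategy.

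- With a *common model*, all agents query the same point in each iteration, as in centralized adversarial training.
- With *individual models*, their query points may differ, as in diffusion and consensus.

Let $N_{\rm com}$ and $N_{\rm ind}$ be the least numbers of iterations with which a strategy of each type returns an $\eta$-stationary point with probability at least $2/3$, for every $M$ and every problem above. Lower bounds on these numbers apply to any communication protocol. Conversely, each iteration can be run on the graph in $2D$ communication rounds, by routing messages to and from one agent.

Throughout, $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. We assume that $\eta$ is below a threshold depending only on $(d,L,\epsilon,G,\Delta)$.

### B. Algorithm development

By rescaling the loss, and rescaling $w$ and $x$ by a common factor, we can give $L$ and $\eta$ any prescribed positive values. This preserves $L\Delta/\eta^2$, $L\epsilon/\eta$, $G/\eta$ and $L\gamma$. A small original $\eta$ then means that $\epsilon$, $G$ and $\sqrt\Delta$ are large, with fixed ratios.

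**For both algorithms and Lemmas 1, 2 and 4, we take $L=1$ and $\eta=78$.** Define

$$r_n=C_d\big(\epsilon n^{-1/d}+Gn^{-1/2}\big),$$

with the constant supplied by Lemma 2 below. Both algorithms maintain a center $c$, initially $0$, and try to lower $J(c)$ by one.

**Algorithm 1 (Common model).** Let $n$ be the least integer with $n\ge100$ and $r_n\le\sqrt n$.

1. Evaluate $J(c)$. Let $\mathbb P$ be the Gaussian law with mean $c$ and covariance $(2/n)I$, and set $S_0=\mathbb R^M$.
2. For $t=1,\dots,2n$, query the mean $w_t$ of $\mathbb P$ conditioned on $S_{t-1}$. Set $S_t=S_{t-1}\cap\{w:\langle g(w_t),w-w_t\rangle\le0\}$.
3. If some $J(w_t)\le J(c)-1$, set $c=w_t$ and return to step 1. Otherwise output $c$.

The second algorithm remembers a subspace $V$ of past gradients and spreads the local models along it. Let $q$ be the least positive integer with $r_{q^3}\le q$, and let $\sigma=q^{-3}$. For a standard Gaussian vector $Z_V$ on $V$, put

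$$F(w)=J(w)+\tfrac12\|w-c\|^2,\qquad F_V(w)=\mathbb E\,F(w+\sigma Z_V).$$

By (2), $F$ is convex with subgradient $g(w)+w-c$. In particular, $F_V\ge F$.

**Algorithm 2 (Individual models).**

1. Start an epoch by setting $V=\{0\}$.
2. Set $v=s=c$.
3. Apply Lemma 4 to $\mathcal S=[v,s]+\{\xi\in V:\|\xi\|\le\sigma\}$, obtaining $v^+$ and $\bar g$. Evaluate $F(v^+)$.
4. If $F(v^+)\le J(c)-1$, set $c=v^+$. Go to step 1 if this is the $q$-th change of center in the epoch, and to step 2 otherwise.
5. If not, make a *null step*: replace $v$ by $v^+$, $s$ by $s-\bar g/\|\bar g\|^2$, and $V$ by $V+\operatorname{span}\{\bar g\}$. Output $c$ if $\bar g=0$, if $\|s-c\|>2$, or if the sum of $\|\bar g\|^{-2}$ over the null steps at this center exceeds one. Otherwise go to step 3.

## III. Analysis in Non-Convex Environments

### A. Structure of the risk

The first two lemmas are proved in Appendix A.

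**Lemma 1 (Nearby descent).** If $c$ is not $\eta$-stationary, there is a point $u$ with $\|u-c\|=1$ and $J(u)\le J(c)-13$. □

**Lemma 2 (Gradient ellipsoid).** For every $u\in\mathbb R^M$ and integer $n\ge1$, there is a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le n$ such that, for all $w$ and $\xi$,

$$|\langle g(w),\xi\rangle|\le r_n\sqrt{\|\xi\|^2+\xi^{\sf T}\Sigma\xi}+\|w-u\|\,\|\xi\|.\tag{3}$$

□

The affine Lipschitz property permits gradient jumps of order $\epsilon$ in every direction. Lemma 2 shows that all but $n$ directions carry jumps of order only $\epsilon n^{-1/d}$. The algorithms do not need to know $\Sigma$.

### B. Two families of hard losses

Fix integers $q\ge2$ and $T\ge1$, and put $m=q^2$. The hard risks depend on $w$ through its coordinates $(a,z)$ along an orthonormal frame, with $z\in\mathbb R^T$. They have the form

$$\Phi(a,z)=h(z)+\Omega(a)+\max\{P_0(z),P_1(a,z),\dots,P_l(a,z)\}.\tag{4}$$

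The function $h$ forces the coordinates of $z$ to be increased in order. Only the piece $P_0$, called the *floor*, reveals the next coordinate. The other pieces, called *walls*, hide the floor for about $m$ queries at each stage.

We use the following scalar functions, all with Lipschitz derivatives. The thresholds $\Theta_j\ge5$ are specified below.

- $U_j(0)=0$. The derivative $U_j'$ equals $0$ on $[-1,1]\cup[\Theta_j+1,\infty)$, equals $-6$ on $(-\infty,-2]\cup[2,\Theta_j]$, and is linear in between.
- $\phi_1$ equals $0$ on $(-\infty,2]$ and $1$ on $[5,\infty)$, with $0\le\phi_1'\le1$.
- $\phi_2$ takes values in $[0,5]$, with $-1\le\phi_2'\le0$ everywhere and $\phi_2'=-1$ on $[-2,2]$.
- $\chi$ takes values in $[0,1]$, and equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.
- $\omega$ is odd, with $\omega'(t)=q\exp(-(|t|/q-2)_+)$. Thus $\omega(t)=qt$ for $|t|\le2q$, $|\omega|<3q^2$, and $\omega'$ is $1$-Lipschitz.

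For $0\le j\le T$, let

$$\Pi_j=\{z:\ z_i\ge\Theta_i\text{ for }i\le j,\ \ |z_i|\le2\text{ for }i>j\},\qquad D_j=\operatorname{dist}(z,\Pi_j)^2.$$

Define

$$h=\sum_{j=1}^TU_j(z_j)+\sum_{j=1}^{T-1}\phi_1(z_{j+1})\phi_2(z_j),\qquad P_0=1-\alpha\sum_{j=0}^{T-1}\chi(D_j)z_{j+1},$$

and put $\lambda_j=\chi(D_j-1)$ for $0\le j<T$. The boxes $\Pi_j$ are at mutual distance at least $3$, so the $\lambda_j$ have disjoint supports. We fix an absolute constant $\alpha\in(0,1/6]$ small enough that $\|\nabla P_0\|\le1/4$. Then $1/2\le P_0\le3/2$.

For a box $\mathcal A$ specified below, let $\varrho=\operatorname{dist}(a,\mathcal A)$. Set $\Omega=\varrho^2/2$ if $\varrho\le1$, and $\Omega=\varrho-1/2$ otherwise.

**Family I** hides signs $\kappa_{j,i}\in\{\pm1\}$. Take $\Theta_j=5$, $a\in\mathbb R^m$ and $\mathcal A=[-q,q]^m$. The $l=2q^2$ walls are

$$\pm\Big(\omega(a_i)-2\sum_{j=0}^{T-1}\lambda_j\kappa_{j,i}\Big),\qquad1\le i\le m.$$

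**Family II** hides new directions at every stage. Take $\Theta_j=5q$ if $q$ divides $j$, and $\Theta_j=5$ otherwise. Let $a=(a_{j,i})$ for $0\le j<T$ and $1\le i\le m$, and let $\mathcal A=(-\infty,1/(4q)]^{Tm}$. For $0\le b\le(T-1)/q$, define

$$\mathcal B_b=\{z:\ z_{iq}\ge5q\text{ for }1\le i\le b,\ \ |z_{iq}|\le2\text{ for }i>b\},$$

$$\Gamma_b=\chi\big(\operatorname{dist}(z,\mathcal B_b)^2/q^2-1\big).$$

The gates $\Gamma_b$ have disjoint supports, and $\Gamma_{\lfloor j/q\rfloor}=1$ near the support of $\lambda_j$. With $\tau=1/(4m)$, the $l=q^3$ walls are

$$\sum_{j\equiv\ell\ (\mathrm{mod}\ q)}\big[\Gamma_{\lfloor j/q\rfloor}\,\omega(a_{j,i})+2\lambda_j\big]-i\tau,\qquad0\le\ell<q,\quad1\le i\le m.$$

At any point, at most one term in this sum is nonzero. Each wall is thus reused every $q$ stages. The next result is proved in Appendix B.

**Lemma 3 (Hard losses).** There are absolute constants $L_0\ge1$ and $\eta_1\in(0,1)$ for which both families have the following properties. If $\epsilon\ge dq(l+1)^{1/d}$, then $\Phi+6q^2$ is the adversarial risk of one sample, for any attack norm $p$ and radius $\epsilon$. Its loss satisfies Assumption 1 with $L=L_0$, and $\|\nabla_wQ\|\le7\sqrt T+Cq$. Moreover, $\Phi(0)-\inf\Phi\le60T+2$, and no point with $|z_T|<1$ is $\eta_1$-stationary. □

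### C. Strategies with a common model

In the original units, define

$$\mathcal N_i=\frac{L\Delta}{\eta^2}\Big(\frac{L\epsilon}{\eta}\Big)^{2d/(d+i)},\qquad i=2,3.$$

The following result is proved in Appendix C.

**Theorem 1 (Complexity with a common model).** For every network,

$$\frac{\mathcal N_2}{C_d}\le N_{\rm com}\le C_d\,\mathcal N_2,\qquad N_{\rm ind}\ge\frac{\mathcal N_2}{C_dK}.$$

The upper bound is attained by Algorithm 1. □

On any fixed network, the optimal number of iterations is therefore of order $\eta^{-4+4/(d+2)}$. The lower bound uses identical agents and one noise-free sample, so it also satisfies the heterogeneity and noise assumptions of [1]. Since Family I has only $2q^2+1$ pieces, the proof also shows that bounds of the type in [6] must grow at least linearly in the number of pieces.

### D. Strategies with individual models

Many agents can search the whole set $\mathcal S$ in a single iteration, even when their risks differ. The next lemma is proved in Appendix D.

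**Lemma 4 (Search in one iteration).** Suppose that $v,s\in c+V$ and that $\mathcal S$ lies within distance $q$ of $c$. For any integer $B\ge1$, one iteration produces $v^+\in\mathcal S$ and a vector $\bar g$ with the following properties, except with probability at most $Cq^6G/\sqrt B+B^2\max_k\pi_k$.

(a) For all $w\in\mathcal S$ and all $u$ with $\|u-c\|\le q$,
$$F_V(u)\ge F_V(v^+)+\langle\bar g,u-w\rangle-\sigma.$$

(b) The vector $\bar g$ is within distance one of an average of vectors $\mathbb E\,g(p+\sigma Z_V)+p-c$ with $p\in\mathcal S$. □

This leads to our second main result, proved in Appendix E.

**Theorem 2 (Complexity with individual models).** For every network, however large,

$$N_{\rm ind}\ge\mathcal N_3/C_d.$$

If $\max_k\pi_k\le(\eta/G)^{50}$, then Algorithm 2 attains $N_{\rm ind}\le C_d\,\mathcal N_3$. □

Counting $2D$ rounds per iteration gives the following consequence.

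**Corollary 1 (Value of disagreement).** Take $K=\lceil(G/\eta)^{50}\rceil$ equally weighted agents on a graph of diameter $O(\log K)$. They find an $\eta$-stationary point with probability at least $2/3$ in $O(\eta^{-4+6/(d+3)}\log(1/\eta))$ communication rounds. Every common-model strategy needs $\Omega(\eta^{-4+4/(d+2)})$ iterations in the worst case, even with free communication. □

For $d=3$, the exponents are $4$ in [1], $16/5$ with a common model, and $3$ with individual models. The gain comes from querying different points, so a fusion center that assigned different models to its agents could obtain it too. For general weakly convex risks there is no such gain [5].

## IV. Conclusion

We determined the limits of improvement for the non-convex guarantee of [1] under exact attacks and large batches. The exponent $4$ can be lowered to exactly $4-4/(d+2)$ on a fixed network, and to exactly $4-6/(d+3)$ on large ones. Both gains shrink as the feature dimension grows. The results count gradient evaluations and place no limit on message size or local computation. We did not optimize the exponent $50$ in Theorem 2. Intermediate network sizes, dimensions $d\le2$, and the need for the factor $D$ in communication remain open.

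## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* The function $\Psi=J+\|\cdot-c\|^2/(2\gamma)$ is $1$-strongly convex. Its minimizer $\hat c$ is at distance $\rho>78\gamma\ge26$ from $c$, and $\Psi(c)-\Psi(\hat c)\ge\rho^2/2$. For $u=c+(\hat c-c)/\rho$, convexity gives $J(u)\le\Psi(u)\le J(c)-\rho/2$. ∎

*Lemma 2.* At level $j\ge0$, partition $[-\epsilon,\epsilon]^d$ into $2^{jd}$ equal cubes, nested across levels. For each agent, choose one admissible perturbation in every cube that contains one, taking $0$ at level $0$. For a chosen point $b$ at level $j\ge1$, let $b'$ be the point chosen in its parent cube. Then $\|b-b'\|\le4\sqrt d\,\epsilon2^{-j}$.

Write $\nabla_k(\delta)=\nabla_wQ_k(u;x_k+\delta,y_k)$ and $g^0=\sum_k\pi_k\mathbb E\nabla_k(0)$. Define $\Sigma_0=g^0(g^0)^{\sf T}$ and

$$\Sigma_j=\sum_k\pi_k\,\mathbb E\sum_{b\text{ at level }j}\big(\nabla_k(b)-\nabla_k(b')\big)\big(\nabla_k(b)-\nabla_k(b')\big)^{\sf T}.$$

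Then $\operatorname{tr}\Sigma_j\le t_j^2$, where $t_0=G$ and $t_j=4\sqrt d\,\epsilon2^{j(d/2-1)}$ for $j\ge1$.

Let $j^*=\lfloor\log_2n^{1/d}\rfloor$. For each sample, follow the cubes containing $\delta_k^\star(w)$ from level $0$ to level $j^*$. The inner product of $\xi$ with one increment is at most the root of the sum of squares over all increments at that level. Assumption 1 and Jensen's inequality therefore give

$$|\langle g(w),\xi\rangle|\le\big(\|w-u\|+4\sqrt d\,\epsilon n^{-1/d}\big)\|\xi\|+\sum_{j=0}^{j^*}\sqrt{\xi^{\sf T}\Sigma_j\xi}.$$

Since $d\ge3$, we have $t:=\sum_{j\le j^*}t_j\le G+C_d\,\epsilon n^{1/2-1/d}$. Set $\Sigma=(n/t)\sum_{j\le j^*}\Sigma_j/t_j$, which has trace at most $n$. By Cauchy–Schwarz, the last sum in the display is at most $(t/\sqrt n)\sqrt{\xi^{\sf T}\Sigma\xi}$. ∎

## Appendix B: Proof of Lemma 3

**The loss.** The gradient of the squared distance to a convex set is $2$-Lipschitz and has norm twice the distance. Hence $\lambda_j$ and $P_0$ have bounded first and second derivatives, while those of $\Gamma_b$ are $O(1/q)$ and $O(1/q^2)$. Second derivatives are understood almost everywhere. Using the disjoint supports, every piece in (4) satisfies

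$$|P_i|<6q^2,\qquad\|\nabla P_i\|\le Cq,\qquad\nabla P_i\text{ is }C\text{-Lipschitz}.$$

The Hessian of $h$ is tridiagonal with bounded entries, and $|\partial_ih|\le7$. The gradient $\nabla\Omega=(a-\operatorname{proj}_{\mathcal A}a)/\max\{1,\varrho\}$ is $1$-Lipschitz and has norm at most one.

The attack set contains $[-\epsilon/d,\epsilon/d]^d$. It therefore contains points $\delta_0,\dots,\delta_l$ at mutual distance at least $q$. Use the single sample $x=0$ and the loss

$$Q(w;x)=h+\Omega+\sum_{i=0}^l\Big(1-\frac{4\|x-\delta_i\|^2}{q^2}\Big)_+^2\,(6q^2+P_i).$$

The bumps have disjoint interiors, and their first and second derivatives are $O(1/q)$ and $O(1/q^2)$. This gives Assumption 1 with an absolute $L_0$, together with the gradient bound.

The maximum over perturbations is $\Phi+6q^2$. It is attained exactly at those $\delta_i$ for which $P_i$ is *active*, meaning maximal in (4). A query thus returns $\Phi+6q^2$ and $\nabla h+\nabla\Omega+\nabla P_i$ for an active piece. Finally, $\Phi(0)\le2$ and $\inf\Phi\ge-6\sum_j\Theta_j\ge-60T$.

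**The chain.** Omitting terms with indices out of range,

$$\partial_ih=U_i'(z_i)+\phi_1'(z_i)\phi_2(z_{i-1})+\phi_1(z_{i+1})\phi_2'(z_i).$$

The middle term is at most $5$ and vanishes unless $U_i'=-6$. Thus $\partial_ih\le0$ everywhere, and $\partial_ih\le-1$ if $z_i\le-2$ or $2\le z_i\le\Theta_i$. We also have $\partial_ih\le-1$ if $|z_i|\le2$ and $z_{i+1}\ge5$. It follows that

$$z\notin\textstyle\bigcup_j\Pi_j\quad\Longrightarrow\quad\|\nabla h(z)\|\ge1.\tag{5}$$

**The walls.** Every subgradient of $\Phi$ has the form $\zeta=\nabla h+\nabla\Omega+\sum_i\theta_i\nabla P_i$, where $\theta$ is a probability vector on the active pieces. Active pieces have value at least $1/2$. We claim that

$$\|\zeta\|<1\quad\Longrightarrow\quad1-\theta_0\le2\|\zeta\|\ \text{ and }\ \|\nabla_zP_i\|\le C\text{ for every active wall}.\tag{6}$$

In Family I, at most one wall is active for each coordinate $a_i$. If $|a_i|>q$, then $|\omega(a_i)|>2$, so that wall has the sign of $a_i$. Its derivative therefore cannot cancel $\partial_i\Omega$. Hence $\|\nabla\Omega\|<1$, all $|a_i|<2q$, and $\omega'(a_i)=q$. A wall of weight $\theta$ contributes magnitude at least $q\theta$ to its own coordinate of $\zeta$. There are $q^2$ coordinates, so Cauchy–Schwarz gives $1-\theta_0\le\|\zeta\|$. The bound on $\nabla_zP_i$ is immediate.

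In Family II, all contributions to the $a$-coordinates of $\zeta$ are nonnegative. Hence $\varrho<1$, every $a_{j,i}<2$, and $\partial_{j,i}\Omega=(a_{j,i}-1/(4q))_+$. Consider an active wall of weight $\theta$, with nonzero term $(j,i)$ and gate $\Gamma$. Distinct active walls have distinct pairs $(j,i)$.

- Suppose $\lambda_j>0$, which holds for at most one $j$. Then $\Gamma=1$ locally and $\omega(a_{j,i})\ge-3/2$, so $\zeta_{j,i}\ge q\theta$. These walls have total weight at most $\|\zeta\|$, and their $z$-gradient is $2\nabla\lambda_j$.
- Suppose $\lambda_j=0$. Then $\Gamma qa_{j,i}\ge1/2$, so $\zeta_{j,i}\ge a_{j,i}/2+\theta\Gamma q\ge\sqrt\theta$. These walls have total weight at most $\|\zeta\|^2$, and their $z$-gradients have norm at most $2q\|\nabla\Gamma\|\le C$.

This proves (6).

**Stationary points.** Choose $\eta_1$ so small that, by (6), $\|\zeta\|\le\eta_1$ implies

$$\theta_0\ge1/2,\qquad\|\nabla h+\theta_0\nabla P_0\|\le\alpha/4.$$

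Since $\|\nabla P_0\|\le1/4$, relation (5) then places $z$ in some $\Pi_j$. If $j<T$, the gradient $\nabla P_0$ has $(j+1)$-th coordinate $-\alpha$, while $\partial_{j+1}h\le0$. This contradicts the last display, so $z_T\ge5$.

If $w$ is $\eta_1$-stationary, its proximal point is within distance one and has a subgradient of norm at most $\eta_1$. Therefore $w$ has $z_T\ge4$. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** We use two known facts.

- For a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ [19, Lemma 5.12].
- Centered jointly Gaussian variables satisfy $\Pr(|X_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|X_i|\le t_i)$ [20].

Suppose that $c$ is not $\eta$-stationary. Take $u$ from Lemma 1 and $\Sigma$ from Lemma 2. Put $R=(I+\Sigma)^{-1/2}$, $\beta=\sqrt{2/n}$ and $g_t=g(w_t)$. Let $Z$ be a standard Gaussian vector.

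The first fact gives $\mathbb P(S_t)\ge e^{-2n}$. For every $\xi$, Jensen's inequality then yields $\langle\xi,w_t-c\rangle/\beta\le\|\xi\|^2/2+2n$. Hence $\|w_t-c\|\le2\sqrt2$ and $\|w_t-u\|\le4$. Applying (3) to the vectors $R\xi$ with $\|\xi\|=1$ gives $\|Rg_t\|\le\sqrt n+4$.

We claim that some $t$ satisfies

$$\langle g_t,w_t-u\rangle\le2\beta\|Rg_t\|.\tag{7}$$

Otherwise every $g_t$ is nonzero, and $\mathbb P(S_{2n})\le(1-1/e)^{2n}<e^{-0.9n}$. On the other hand, $S_{2n}$ then contains $u+\beta\mathcal C$, where

$$\mathcal C=\{\xi:\ |\langle g_t,\xi\rangle|\le2\|Rg_t\|\text{ for all }t\}.$$

Since $\mathcal C$ is symmetric, shifting the Gaussian law gives $\mathbb P(u+\beta\mathcal C)\ge e^{-n/4}\Pr(Z\in\mathcal C)$. Since $R\preceq I$, the density of $RZ$ is at most $1/\det R$ times that of $Z$. Also $\det R\ge e^{-n/2}$. The second fact now gives

$$\mathbb P(S_{2n})\ge e^{-3n/4}\Pr(RZ\in\mathcal C)\ge e^{-3n/4}(0.954)^{2n}\ge e^{-0.85n},$$

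a contradiction.

The right side of (7) is at most $4$. By (2), $J(w_t)\le J(u)+4+8\le J(c)-1$. Thus Algorithm 1 stops only at an $\eta$-stationary point. It visits at most $\Delta+1$ centers and uses $2n+1\le C_d\,\epsilon^{2d/(d+2)}$ iterations at each. Its queries have norm at most $3(\Delta+1)$.

**Setting for the lower bounds.** Normalize so that $L=L_0$ and $\eta=\eta_1$. Give all agents the same loss from Lemma 3, with $T=\lfloor\Delta/200\rfloor$ and the largest admissible $q$. This $q$ has order $\epsilon^{d/(d+2)}$ in Family I and $\epsilon^{d/(d+3)}$ in Family II. In both cases $q=o(\sqrt\Delta)$, so Assumption 2 holds.

The definitions give the following locality property.

**(L)** Suppose $|z_i|<1$ for all $i>j$. Near this point, $h$, the $\lambda_i$ and the gates depend only on $z_1,\dots,z_j$, and $\lambda_i=0$ for $i>j$. The floor depends only on $z_1,\dots,z_{j+1}$. Its value and gradient involve $z_{j+1}$ only if $D_j<1$.

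We draw the hidden frame vectors $f_1,\dots,f_{l'}$ uniformly, in a space of dimension $M'$. A *simulated run* releases them in order. It computes each answer from the released vectors and from variables independent of the frame.

Let $w$ be a query or the output. Multiplied by the indicator that $f_i$ is unreleased when $w$ is chosen, it depends on the frame only through $f_1,\dots,f_{i-1}$. Its inner product with $f_i$ therefore has second moment at most $\Lambda^2/(M'-l')$. Chebyshev's inequality and a union bound give the following.

**(H)** For any $\tau_0>0$ and sufficiently large $M$, with probability at least $3/4$ all these inner products have magnitude below $\tau_0$.

**Lower bound.** Use Family I with independent uniform signs. Let $a$ be the first $m$ coordinates of $w$, and hide the directions of $z_1,\dots,z_T$ in the remaining space. Order the walls by decreasing $|a_i|$, and then by index and sign. The attack selects the floor if it is active, and otherwise the first active wall.

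Process the distinct queries one at a time. At stage $j$, the directions of $z_1,\dots,z_j$ have been released and all signs of earlier stages are known. Consider a query with $|z_i|<1$ for $i>j$.

If $\lambda_j=0$, its answer needs no new information, by (L). Otherwise, inspect the signs $\kappa_{j,i}$ in order of decreasing $|a_i|$ until a *mismatch* $\kappa_{j,i}=-\operatorname{sign}(a_i)$ occurs, with $\operatorname{sign}(0)=1$.

At a mismatch, a wall has value $|\omega(a_i)|+2\lambda_j$, which no later wall exceeds. If $D_j<1$, this value is at least $2$, so the floor is inactive. If $D_j\ge1$, the floor does not involve $z_{j+1}$. In either case, the inspected signs and released directions determine the answer.

Once all $m$ signs of stage $j$ have been inspected, release the direction of $z_{j+1}$, answer the query, and move to stage $j+1$. This also covers a query with no mismatch. The simulated run always uses these formulas. On the event (H) with $\tau_0=1$, it coincides with the real run.

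Each newly inspected sign is a mismatch with probability $1/2$, independently of the past. Each query meets at most one new mismatch. Completing all stages within $mT/4$ queries therefore requires at most $mT/4$ mismatches among $mT$ fair trials. By Chebyshev's inequality, this has probability at most $4/(mT)\le1/4$.

With probability at least $1/2$, the output thus has $|z_T|<1$ and is not $\eta$-stationary. The same holds for some fixed choice of frame and signs. An iteration contains one distinct query with a common model, and at most $K$ otherwise. Since $mT$ has order $\mathcal N_2$, both lower bounds follow. ∎

## Appendix D: Proof of Lemma 4

Choose $l\le2q^4$ points on $[v,s]$ so that every point of $\mathcal S$ is within $2\sigma$ of one of them. Let $\varphi_p$ be the density of $p+\sigma Z_V$ on $c+V$, and let $\nu$ be the average of these densities over the chosen points. For $V=\{0\}$, use counting measure.

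Draw $B$ independent pairs $(k_i,Y_i)$ from $\pi\otimes\nu$. Except with probability $B^2\max_k\pi_k$, the agents $k_i$ are distinct, and agent $k_i$ queries $Y_i$. We analyze the procedure as if all queries were answered, and add this probability at the end.

Without further queries, set $p_1=v$ and compute

$$\hat g_i=\frac{\varphi_{p_i}(Y_i)}{\nu(Y_i)}\,g_{k_i}(Y_i)+p_i-c,\qquad p_{i+1}=\operatorname{proj}_{\mathcal S}(p_i-\mu\hat g_i).$$

Let $v^+$ and $\bar g$ be the averages of the $p_i$ and the $\hat g_i$ over $i\le B$.

Given the earlier pairs, $\hat g_i$ has mean $\tilde g_i=\mathbb E\,g(p_i+\sigma Z_V)+p_i-c$, which is a subgradient of $F_V$ at $p_i$. The identity $\int\varphi_p^2/\varphi_{p'}=\exp(\|p-p'\|^2/\sigma^2)$ bounds the second moment of the weight by $le^4$. Hence $\mathbb E\|\hat g_i\|^2\le\hat G^2$ with $\hat G=Cq^2G$. Take $\mu=2q/(\hat G\sqrt B)$.

Nonexpansiveness of the projection gives, for every $w\in\mathcal S$,

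$$\frac1B\sum_i\langle\hat g_i,p_i-w\rangle\le E_1:=\frac{2q^2}{\mu B}+\frac\mu{2B}\sum_i\|\hat g_i\|^2.$$

Put $\xi_i=\hat g_i-\tilde g_i$ and

$$E_2=\Big|\frac1B\sum_i\langle\xi_i,p_i-c\rangle\Big|+q\Big\|\frac1B\sum_i\xi_i\Big\|.$$

Averaging the subgradient inequalities at the $p_i$ and using convexity, we obtain

$$F_V(u)\ge F_V(v^+)+\langle\bar g,u-w\rangle-E_1-E_2\qquad(\|u-c\|\le q).$$

The $\xi_i$ are martingale differences, so $\mathbb E(E_1+E_2)\le4q\hat G/\sqrt B$. By Markov's inequality, $E_1+E_2\le\sigma$ except with probability $Cq^6G/\sqrt B$. This event implies both (a) and (b). ∎

## Appendix E: Proof of Theorem 2

**Lower bound.** Use Family II in the setting of Appendix C. Hide the frame in the order

$$a_{0,1},\dots,a_{0,m},\ z_1,\ a_{1,1},\dots,a_{1,m},\ z_2,\ \dots,\ z_T.$$

Suppose that all coordinates from position $t$ onward have magnitude below $\tau_0=\tau/(2q)$. We claim that the answer depends only on the first $t$ frame vectors.

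Let $j$ be the number of $z$-coordinates before position $t$. Property (L) applies, and $\Omega$ is locally independent of the small coordinates. A wall that involves a stage later than $j$ has negative value and is inactive. This proves the claim if position $t$ is $z_{j+1}$.

If position $t$ is $a_{j,i}$, a wall involving $a_{j,i'}$ with $i'>i$ is strictly below the wall involving $a_{j,i}$, because of the offsets. The floor involves $z_{j+1}$ only if $D_j<1$. In that case the wall involving $a_{j,i}$ has value at least $2-\tau/2-m\tau>3/2$, so the floor is inactive. This proves the claim.

Release one frame vector per iteration, and answer with all later coordinates set to zero. On the event (H), this simulation coincides with the real run, whatever the number of agents. After fewer than $T(m+1)$ iterations, the output therefore has $|z_T|<1$ with probability at least $3/4$. Since $mT$ has order $\mathcal N_3$ in this family, the bound follows.

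**Upper bound.** Return to $L=1$ and $\eta=78$, and put $n=q^3$. Then $q$ is large and has order $\epsilon^{d/(d+3)}$. We first assume that every application of Lemma 4 succeeds.

*Estimates within an epoch.* Let $c_0$ be the first center of the epoch. Let $H$ count its null steps so far, excluding a step that stops the algorithm. We assume $H\le400n+1$ and deduce $H\le400n$, so that this bound always holds by induction.

Under this assumption, the epoch has at most $401n$ steps and $\dim V\le401n$. Each step increases $\max\{\|v-c\|,2\}$ by at most $\sigma=1/n$. Hence $\mathcal S$ and the unit ball about $c$ lie within distance $q$ of $c$, and within distance $3q$ of $c_0$.

Take $\Sigma$ from Lemma 2 at $c_0$. For $p$ in either of these sets and $p'=p+\sigma Z_V$,

$$|\langle g(p')+p'-c,\xi\rangle|\le q\sqrt{\|\xi\|^2+\xi^{\sf T}\Sigma\xi}+(4q+2\sigma\|Z_V\|)\|\xi\|.\tag{8}$$

By convexity, $F(p')-F(p)\le\langle g(p')+p'-c,\sigma Z_V\rangle$. Apply (8), using $\mathbb E\|Z_V\|^2\le401n$ and $\mathbb E\,Z_V^{\sf T}\Sigma Z_V\le n$. This gives

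$$0\le F_V(p)-F(p)\le Cq^{-1/2}\le1.\tag{9}$$

Suppose that a null step enlarges $V$ to $V^+$ by adding a unit vector $e\perp V$. Put $W=6q\sqrt{1+e^{\sf T}\Sigma e}$, and put $W=0$ if $V$ is unchanged. By Lemma 4(b) and (8),

$$\|\operatorname{proj}_{V^\perp}\bar g\|\le W.\tag{10}$$

Convexity along $e$, together with (8) for $V^+$, gives

$$F_{V^+}(v^+)-F_V(v^+)\le\sigma W.\tag{11}$$

The added vectors are orthonormal, so their values $e^{\sf T}\Sigma e$ sum to at most $n$. Over the epoch, therefore,

$$\sum W\le6q\sqrt{H(H+n)}.\tag{12}$$

*Number of null steps.* In Lemma 4(a), take $u=v$ and take $w=v-\sigma\xi$, with $\xi\in V$ and $\|\xi\|\le1$. Maximizing over $\xi$ gives

$$\sigma\|\operatorname{proj}_V\bar g\|\le F_V(v)-F_V(v^+)+\sigma.$$

Together with (10) and (11), this yields

$$\|\bar g\|\le n\big(F_V(v)-F_{V^+}(v^+)\big)+1+2W.$$

The differences telescope over the null steps at one center. The first value is at most $J(c)+1$, by (9). The last exceeds $J(c)-1$, by the definition of a null step.

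An epoch has at most $q$ centers. If $H\ge n$, then (12) gives

$$\sum\|\bar g\|\le2qn+H+12q\sqrt{H(H+n)}\le20qH.$$

The stopping rule gives $\sum\|\bar g\|^{-2}\le q$. By Hölder's inequality,

$$H^3\le\Big(\sum\|\bar g\|\Big)^2\sum\|\bar g\|^{-2}\le400q^3H^2.$$

Thus $H\le400n$, as required.

*Correctness.* Suppose that $c$ is not $\eta$-stationary, and take $u$ from Lemma 1. Then $F(u)\le J(c)-12$. At a null step, Lemma 4(a) with $w=s$ and (9) give

$$\langle\bar g,s-u\rangle\ge F(v^+)-F(u)-1-\sigma\ge1.$$

So $\bar g\ne0$, and the update lowers $\|s-u\|^2$ by at least $\|\bar g\|^{-2}$. Initially $\|s-u\|=1$. Hence the sum of $\|\bar g\|^{-2}$ stays at most one, and $\|s-c\|\le2$. The algorithm cannot stop at this center.

*Total cost.* Each completed epoch lowers $J$ by at least $q$, and each step uses two iterations. Since $\Delta\ge q$, the algorithm stops within

$$N_0=Cq^3(\Delta/q+1)\le C\Delta q^2$$

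iterations, which has order $\mathcal N_3$. We abort any run that exceeds this number.

Choose $B=\lceil(CN_0q^6G)^2\rceil$ with $C$ sufficiently large. In the normalized units $q\le G$ and $\Delta\le G^2$, so $B\le CG^{22}$ and $N_0B^2\le CG^{48}$. The assumption on the weights reads $\max_k\pi_k\le(78/G)^{50}$. For large $G$, all applications of Lemma 4 therefore succeed with probability at least $7/8$.

Finally, $\mathbb E\|Y_i-c\|\le q+1$. By Markov's inequality, aborting whenever a query exceeds a sufficiently large $\Lambda$, independent of $M$, adds at most $1/8$ to the failure probability. ∎
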